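\documentclass[10pt,leqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Misclassification Rate for Linear Discriminant Analysis with High-dimensional Mixed Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classification from many continuous and many binary variables can be carried out with a location model. Jiang, Leng, Wang, Yang and Yu bounded the misclassification rate of such a classifier by first recovering the supports of two penalized estimators. We give a much shorter proof. Its key point is that their bandwidth and smoothness conditions force the conditional means and covariances to be nearly constant on the whole binary cube. The rest is Bernstein's inequality, one convexity argument shared by the two estimators, and a comparison of two normal probabilities. Neither support recovery nor an irrepresentable condition is needed. We obtain their rate under weaker assumptions than their proof uses. Some of those assumptions are missing from the printed statement, and examples show that the rate can fail without them.
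\end{abstract}

\section{Introduction}

Suppose that an observation made of continuous and binary variables is to be assigned to one of two classes, and that both kinds of variables may outnumber the training sample. Two typical cases are:
\begin{itemize}
\item medical records, in which laboratory values sit beside indicators of symptoms;
\item genomic studies, in which expression levels sit beside indicators of mutation.
\end{itemize}
Jiang, Leng, Wang, Yang and Yu \cite{J} built a classifier for such data. Their main theorem bounds the gap between its error and that of the Bayes rule. This paper gives a simpler proof of that bound.

\smallskip\noindent
\textbf{The setup}. An observation is a pair $(Z,U)\in\mathbb R^p\times Q$, where $Q=\{0,1\}^d$. Its label $L$ equals $k\in\{1,2\}$ with probability $\pi_k$. In class $k$ the location $U$ has mass function $p_k$, and $Z\mid U=u\sim N(\mu_k(u),\Sigma(u))$.

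\smallskip\noindent
\textbf{A semiparametric location model}. Write $\mu=(\mu_1+\mu_2)/2$. The Bayes rule chooses class 1 when
\[
D(Z;u)=\beta(u)^\top[Z-\mu(u)]+\eta(u)>0,\qquad
\beta=\Sigma^{-1}(\mu_1-\mu_2),\quad \eta=\log\frac{\pi_1p_1}{\pi_2p_2}.
\]
The model of \cite{J} takes $\eta(u)=A_0+A^\top u$, where $A$ has $M$ nonzero entries.

\smallskip\noindent
\textbf{Estimation}. In \cite{J}, $\beta(u)$ is estimated from kernel-smoothed moments by a penalized quadratic loss, and $\eta$ by penalized logistic regression. Let $\hat R_u$ and $R_u$ be the errors at $u$ of the estimated rule and the Bayes rule. Theorem 3.6 of \cite{J} states that, on a Hamming ball $B$,
\begin{equation}\label{target}
\max_{u\in B}|\hat R_u-R_u|=O_p\big((s+\Lambda)M_r\,\epsilon_n+M^2e^M\delta_n\big).
\end{equation}
Here
\[
\epsilon_n=\sqrt{\frac{\log(p+d)}n}+\kappa(h),\quad \delta_n=\sqrt{\frac{\log d}n},\quad
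s=\max_B|\beta(u)|_0,\quad \Lambda=\max_B|\beta(u)|_1,
\]
and $\kappa(h)$ is the smoothing bias. The factor $M_r$ is the largest absolute row sum of $\Sigma_{S,S}(u)^{-1}$ over $u\in B$, where $S$ is the support of $\beta(u)$.

\smallskip\noindent
\textbf{Our contributions}. The proof in \cite{J} runs through a small ball estimate, separate concentration bounds for the numerators and denominators of the smoothers, a primal--dual construction, and support recovery for each estimator. Two observations replace this chain.
\begin{itemize}
\item At the permitted bandwidths the normalized kernel is close to $1$. A function close to its own smoothing is therefore close to a constant (Lemma \ref{flat}). Every weighted average of the data then has a small bias, and we may condition on the locations.
\item The error of a linear rule is stable under small Euclidean changes of its direction, so supports play no role. One elementary inequality (Proposition \ref{convex}) handles both estimators.
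\end{itemize}
The resulting Theorem \ref{main} gives \eqref{target} under weaker assumptions than those used in \cite{J}. It also applies beyond them, where \eqref{target} itself can be false. Section \ref{compare} lists the differences between the two statements. The whole proof is in Sections \ref{pf1}--\ref{pf4}, and the only non-elementary result it quotes is Bernstein's inequality.

\smallskip\noindent
\textbf{Prior work}. The location model is due to Olkin and Tate \cite{OT}, and Krzanowski \cite{Kr} used it for discrimination. The closest work to ours is \cite{J}; see also the thesis \cite{Yang}. We know of no independent proof of \eqref{target}. For continuous variables alone, sparse discriminant directions were estimated directly in \cite{CL,MZY}, and optimal rates were found in \cite{CZ}, where risk bounds are deduced from the Euclidean error of the direction. Directions varying with a continuous index of fixed dimension are treated in \cite{JCL,BL}.

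Proposition \ref{convex} is not new. It is the restricted eigenvalue, or restricted strong convexity, argument of \cite{BRT,N}, localized by convexity as in \cite{vdG}. Such arguments have been applied to discriminant analysis, for example in \cite{G}. Lemma \ref{flat} rests on the classical fact, associated with Doeblin and Dobrushin, that a Markov kernel with nearly equal rows contracts oscillations. Its use for this model appears to be new.

\smallskip\noindent
\textbf{Content of the paper}. Section 2 recalls the estimators, Section 3 states the results, and Section 4 comments on them. Proofs and examples are in the Appendix.

\section{Semiparametric Location Model: Estimation}

The data are independent random samples $(U_j,X_j)_{j\le n_1}$ from class 1 and $(V_j,Y_j)_{j\le n_2}$ from class 2, and $n=n_1+n_2$. The logistic fit in \cite{J} presupposes that the class sizes reflect the priors. We accordingly take $n_1/n=\pi_1+O(\delta_n)$, which covers random labels after conditioning on them.

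For a bandwidth $h$, the weights in class 1 are
\[
w_j(u)=\frac{\exp\{-|U_j-u|_1/(dh)\}}{\sum_{i\le n_1}\exp\{-|U_i-u|_1/(dh)\}}.
\]
Put $\hat\mu_1(u)=\sum_jw_j(u)X_j$ and $\hat\Sigma_1(u)=\sum_jw_j(u)X_jX_j^\top-\hat\mu_1(u)\hat\mu_1(u)^\top$, and define $\hat\mu_2,\hat\Sigma_2$ in the same way. Each of the four weighted sums may have its own bandwidth. With $\hat\Sigma=(n_1\hat\Sigma_1+n_2\hat\Sigma_2)/n$, let
\begin{equation}\label{betahat}
\hat\beta(u)\in\argmin_{b\in\mathbb R^p}\ b^\top\hat\Sigma(u)b-2b^\top[\hat\mu_1(u)-\hat\mu_2(u)]+\lambda_\beta|b|_1 .
\end{equation}
If $\hat\Sigma(u)$ has a negative eigenvalue, there is no minimizer and the classifier is undefined. Statements about $\hat\beta(u)$ therefore refer to the case $\hat\Sigma(u)\succeq0$. This always holds when each class uses a single bandwidth.

List all $n$ locations as $W_1,\dots,W_n$, let $y_i$ indicate class 1, and put $\psi(t)=\log(1+e^t)$. Then $\hat\eta(u)=\hat A_0+\hat A^\top u$, where
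\begin{equation}\label{etahat}
(\hat A_0,\hat A)\in\argmin_{a_0,a}\ \frac1n\sum_{i=1}^n\big[\psi(a_0+a^\top W_i)-y_i(a_0+a^\top W_i)\big]+\lambda_\eta|a|_1 .
\end{equation}
The estimated score is $\hat D(Z;u)=\hat\beta(u)^\top[Z-\hat\mu(u)]+\hat\eta(u)$, with $\hat\mu=(\hat\mu_1+\hat\mu_2)/2$. We use
\[
\lambda_\beta=C_\beta(1+\Lambda)\epsilon_n,\qquad \lambda_\eta=C_\eta\delta_n,
\]
for sufficiently large constants $C_\beta,C_\eta$. The first choice is that of \cite[Theorem 3.4]{J}. The second is the customary one, and is left unspecified there.

\section{Theoretical Results}

All limits are taken as $n\to\infty$, with $d\to\infty$ as in \cite{J}. The abbreviation w.h.p.\ means with probability tending to one. The letters $c,C$ denote positive constants, not depending on $n$ or $u$, which may change between occurrences. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. Write $\ell=\log(p+d)$ and $N_u=|U-u|_1$. The ball is $B=\{u\in Q:|u-v|_1\le r\}$, where
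\begin{equation}\label{radius}
r=O(\ell/\log d)\quad\text{and}\quad r=O(dh)\ \text{ for each bandwidth }h.
\end{equation}
Every fixed $r$ satisfies \eqref{radius} under (C2) below. The conditions are numbered as in \cite{J}.

\subsection{Concentration inequalities}

\begin{itemize}
\item[(C1).] There is a constant $\gamma>0$ such that, in each class and for all $u\in Q$,
\[
E\exp\{x(N_u-EN_u)/\sqrt d\}\le e^{Cx^2}\qquad\text{for }|x|\le d^\gamma/2 .
\]
\item[(C2).] $n_1\asymp n_2$, $\ \ell/n+\ell/(d\log^2n)\to0$, and $\log(d+n)\le Ch^2d$ for each bandwidth $h$.
\item[(C3).] For one of the bandwidths $h$, the number $\kappa(h)$ satisfies
\[
\big|E\big[\{m(U)-m(u)\}e^{-N_u/(dh)}\big]\big|\le\kappa(h)\,Ee^{-N_u/(dh)}\qquad(u\in Q).
\]
Here $m$ is any entry of $\mu_1$ or $\Sigma+\mu_1\mu_1^\top$, with $U\sim p_1$, or any entry of $\mu_2$, with $U\sim p_2$.
\item[(C4).] For all $u\in Q$, $|\mu_k(u)|_\infty\le C$ and the eigenvalues of $\Sigma(u)$ lie in $[M_\Sigma^{-1},M_\Sigma]$, where $M_\Sigma$ is a constant.
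\end{itemize}
Independent coordinates satisfy (C1), by Hoeffding's lemma. Condition (C3) looks local, but together with (C2) it has a global consequence.

\begin{lemma}\label{flat}
Under (C1)--(C4) and for large $n$, every entry of $\mu_1$, $\mu_2$ and $\Sigma$ varies by at most $C\kappa(h)$ over $Q$.
\end{lemma}

An estimate computed at one location is thus accurate at every other.

\begin{theorem}\label{moments}
Assume (C1)--(C4) and $\epsilon_n\le1$. There is a constant $C_0$ such that w.h.p., for all $u\in B$, $u'\in Q$ and $k=1,2$,
\[
|\hat\mu_k(u)-\mu_k(u')|_\infty\le C_0\epsilon_n,\qquad \|\hat\Sigma(u)-\Sigma(u')\|_\infty\le C_0\epsilon_n .
\]
\end{theorem}

\subsection{Consistency of $\hat\beta(u)$}

The following deterministic statement serves for both \eqref{betahat} and \eqref{etahat}.

\begin{proposition}\label{convex}
Let $F$ be convex and differentiable, let $\theta^*$ vanish outside a set $S$ with $|S|\le s_0$, and let $J\supseteq S^c$. Suppose that $|\nabla F(\theta^*)|_\infty\le\lambda/2$ and
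\[
\mathcal E(x):=F(\theta^*+x)-F(\theta^*)-\nabla F(\theta^*)^\top x\ \ge\ a\big(|x|_2^2-\tau|x|_1^2\big)\quad\text{for }|x|_1\le t_0,
\]
where $a,\lambda,\tau>0$, $32s_0\tau\le1$ and $16s_0\lambda/a<t_0\le\infty$. Then $F(\theta)+\lambda|\theta_J|_1$ attains its minimum, and every minimizer $\hat\theta$ satisfies
\[
|\hat\theta-\theta^*|_2\le4\sqrt{s_0}\,\lambda/a,\qquad|\hat\theta-\theta^*|_1\le16s_0\lambda/a .
\]
\end{proposition}

\begin{theorem}\label{beta}
Assume (C1)--(C4), $s\ge1$, and that $s\epsilon_n$ is below a sufficiently small constant. Then w.h.p., for all $u,u'\in B$,
\[
|\hat\beta(u)-\beta(u')|_2\le C\sqrt s\,\lambda_\beta,\qquad|\hat\beta(u)-\beta(u')|_1\le Cs\lambda_\beta .
\]
\end{theorem}

\subsection{Consistency of $\hat\eta(u)$}

\begin{itemize}
\item[(C5).] The covariance matrix $H$ of a location $W\sim\pi_1p_1+\pi_2p_2$ satisfies $H\succeq cI$.
\end{itemize}
Condition (C6) of \cite{J} is not needed. Put
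\[
K=\max_Q|\eta(u)|,\qquad\zeta_n=(M+1)e^K\delta_n .
\]

\begin{theorem}\label{eta}
Assume (C2), (C5), and that $\zeta_n$ is below a sufficiently small constant. Then w.h.p.\ $\max_Q|\hat\eta(u)-\eta(u)|\le C\zeta_n$.
\end{theorem}

\subsection{Misclassification rate}

Let $R_u(2|1)$ be the probability that $D(Z;u)\le0$ when $Z\sim N(\mu_1(u),\Sigma(u))$. Let $R_u(1|2)$ be the probability that $D(Z;u)>0$ when $Z\sim N(\mu_2(u),\Sigma(u))$. Following \cite{J}, set
\[
R_u=\pi_1R_u(2|1)+\pi_2R_u(1|2).
\]
Replacing $\pi_k$ by $P(L=k\mid U=u)$ gives the conditional Bayes risk at $u$, which we call $R_u^*$. The same formulas with $\hat D$, given the data, define $\hat R_u$ and $\hat R^*_u$. Write $\Delta(u)=\beta(u)^\top\Sigma(u)\beta(u)$.
\begin{itemize}
\item[(C7).] $\max_B\Delta(u)\ge c$.
\end{itemize}

\begin{theorem}\label{main}
Assume (C1)--(C5) and (C7), and let $\Gamma=1+\max_B\min\{\Delta(u),|\eta(u)|\}^{1/2}$. Then w.h.p.
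\[
\max_B|\hat R_u-R_u|\le C(\Gamma s\epsilon_n+\zeta_n),\qquad
\max_B|\hat R^*_u-R^*_u|\le C(s\epsilon_n+\zeta_n).
\]
\end{theorem}

We have $s\ge1$ and $\delta_n\le\epsilon_n$. Also $M_r\ge M_\Sigma^{-1}$, because the largest absolute row sum of a matrix bounds its eigenvalues. This gives the rate of \cite{J} at once.

\begin{corollary}\label{cor}
Suppose also that $K\le M+O(1)$. Then \eqref{target} holds for the conditional Bayes risk $R_u^*$. It holds for $R_u$ whenever $\Gamma=O(1)$, and in particular if any one of $\Lambda$, $\max_B\Delta$ and $M$ is bounded.
\end{corollary}

\subsection{Comparison with the original statement}\label{compare}

We have dropped both irrepresentable conditions of \cite{J}, the smoothness of fourth moments, and the first half of its (C1). Our (C1) and (C4) follow from the printed ones. The weakening of (C1) matters, because the printed version cannot hold for large $d$ (Section \ref{C1}).

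The proof in \cite{J} also uses the following assumptions, which its Theorem 3.6 does not state. Section \ref{examples} shows that none of them can simply be deleted.
\begin{enumerate}
\item It takes $|\hat\beta-\beta|_\infty$ to be $O_p(M_r\epsilon_n)$, whereas its Theorem 3.4 gives a further factor $1+\Lambda$. So it treats $\Lambda$ as bounded. Our factor satisfies $\Gamma\le C(1+\Lambda)$, and cannot be removed (Example 1).
\item It bounds the logistic curvature $\psi''(\eta)$ below by a multiple of $e^{-M}$, which amounts to $K\le M+O(1)$. Without this, \eqref{target} fails even for bounded coefficients (Example 2).
\item Its Lemma 6.3 assumes a bounded radius, and \eqref{radius} is weaker. Its Theorem 3.4 mentions the range $r=O(\ell/\log d)$. Condition \eqref{radius} covers that range if $\log p=O(\sqrt d\log^{3/2}d)$. For general $p$, \eqref{target} can fail in that range (Example 3).
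\item It needs a two-sided bound on the bias, and a lower bound on $\Delta$ at every point of $B$. The printed (C3) has no absolute value, and the printed (C7) takes a supremum over $Q$. Both must be corrected (Example 4). We need the lower bound at only one point of $B$.
\end{enumerate}

\section{Discussion}

Given Lemma \ref{flat}, the proof uses nothing about the kernel weights except that they are nonnegative, sum to one and satisfy \eqref{weights} below. Uniform weights also have these properties. Hence the ordinary sample means and pooled covariance matrix, combined with \eqref{etahat}, attain the bounds of Theorem \ref{main} too. This says nothing against smoothing in finite samples. It does show that a theory for directions that vary substantially with the location needs conditions other than (C1)--(C3).

\section{Appendix: Technical Lemmas and Proofs}

We use Bernstein's inequality in the following form \cite[Theorem 2.8.2]{V}. If $\xi_j$ are independent and centered, and $Ee^{|\xi_j|/C}\le2$, then for fixed weights $w$ and $t>0$,
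\begin{equation}\label{bern}
P\Big(\Big|\sum_jw_j\xi_j\Big|>t\Big)\le2\exp\Big\{-c\min\Big(\frac{t^2}{|w|_2^2},\frac t{|w|_\infty}\Big)\Big\}.
\end{equation}
After centering, it applies to bounded variables, to normal variables with bounded mean and variance, and to products of two such normal variables.

\subsection{Proofs of Lemma \ref{flat} and Theorem \ref{moments}}\label{pf1}

For any of the bandwidths $h$, let $T_u=\exp\{-(N_u-EN_u)/(dh)\}$. By (C2), $(h\sqrt d)^{-2}\le C/\log n$. Jensen's inequality and (C1) therefore give, for large $n$ and all $u$,
\begin{equation}\label{T}
ET_u\ge1,\qquad ET_u^q\le\exp(Cq^2/\log n)\quad(0\le q\le d^\gamma).
\end{equation}
In particular $E(T_u-1)^2\le ET_u^2-1\to0$ uniformly in $u$.

\begin{proof}[Proof of Lemma \ref{flat}]
Take $m$ as in (C3), subtract a constant so that $Em(U)=0$, and let $\omega=\max_Q|m|$. For large $n$ we have $E|T_u-1|\le1/2$, so (C3) gives
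\[
|m(u)|\,ET_u\le\kappa(h)ET_u+\big|E[m(U)(T_u-1)]\big|\le\{\kappa(h)+\omega/2\}ET_u .
\]
Thus $\omega\le\kappa(h)+\omega/2$, that is, $\omega\le2\kappa(h)$. This proves the claim for $\mu_1$, $\mu_2$ and $\Sigma+\mu_1\mu_1^\top$. It follows for $\Sigma$ because the entries of $\mu_1$ are bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{moments}]
Consider class 1 and one bandwidth; the other cases are identical. Let $t_j$ be the value of $T_v$ at $U_j$, where $v$ is the center of $B$. By Markov's inequality, w.h.p.\ $\sum_j(t_j-1)^2\le n_1/4$, and then $\sum_jt_j\ge n_1/2$ and $\sum_jt_j^2\le9n_1/4$.

Next let $q=4\log n/\log(n/\ell)$, which is $o(\log n)$. For large $n$ we have $q\le d^\gamma$: either $\ell\le\sqrt n$ and $q\le8$, or else $d\ge\sqrt n/\log^2n$ by (C2). So \eqref{T} gives
\[
P\big(\max_jt_j>\sqrt{n/\ell}\big)\le n\,(n/\ell)^{-q/2}ET_v^q\le n^{-1+o(1)} .
\]
For $u\in B$, the triangle inequality and \eqref{radius} give $w_j(u)\le e^{2r/(dh)}w_j(v)\le Ct_j/\sum_it_i$. Hence w.h.p.
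\begin{equation}\label{weights}
|w(u)|_2^2\le C/n,\qquad|w(u)|_\infty\le C/\sqrt{n\ell}\qquad\text{for all }u\in B .
\end{equation}

Condition on locations satisfying \eqref{weights}. Let $f(x)=x_i$ or $x_ix_{i'}$, let $m(u)=E[f(X_1)\mid U_1=u]$, and write
\[
\sum_jw_j(u)f(X_j)-m(u')=\sum_jw_j(u)[f(X_j)-m(U_j)]+\sum_jw_j(u)[m(U_j)-m(u')].
\]
By Lemma \ref{flat}, the last sum is at most $C\kappa(h)$ in absolute value, for every $u'$. By \eqref{bern} and \eqref{weights}, the sum before it exceeds $C_1\sqrt{\ell/n}$ in absolute value with probability at most $2e^{-cC_1\ell}$, for any $C_1\ge1$. There are at most $2p^2(d+1)^r\le e^{C\ell}$ pairs $(f,u)$. Taking $C_1$ large, we find that w.h.p.\ all first and second moments are estimated to within $C\epsilon_n$. The bound for $\hat\Sigma$ follows, as the means are bounded and $\epsilon_n\le1$.
\end{proof}

\subsection{Proof of Proposition \ref{convex}}

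\begin{proof}
Let $\mathcal C$ be the set of $x$ for which the penalized objective at $\theta^*+x$ is at most its value at $\theta^*$. It is closed and convex, and contains $0$. Since $|(\theta^*+x)_J|_1-|\theta_J^*|_1\ge|x|_1-2|x_S|_1$, every $x\in\mathcal C$ satisfies
\[
\mathcal E(x)+\tfrac\lambda2|x|_1\le2\lambda|x_S|_1\le2\lambda\sqrt{s_0}\,|x|_2 .
\]
As $\mathcal E\ge0$, we get $|x|_1\le4\sqrt{s_0}|x|_2$. If moreover $|x|_1\le t_0$, then $\mathcal E(x)\ge a|x|_2^2/2$. The display then gives $|x|_2\le4\sqrt{s_0}\lambda/a$, and so $|x|_1\le16s_0\lambda/a<t_0$. Thus $\mathcal C$ has no point with $|x|_1=t_0$, and by convexity none with $|x|_1>t_0$. So $\mathcal C$ is compact, and the two bounds hold on all of it.
\end{proof}

\subsection{Proofs of Theorems \ref{beta} and \ref{eta}}

\begin{proof}[Proof of Theorem \ref{beta}]
Work on the event of Theorem \ref{moments}. Let $F$ be the unpenalized objective in \eqref{betahat} at $u$, and take $\theta^*=\beta(u')$. Since $\Sigma(u')\beta(u')=\mu_1(u')-\mu_2(u')$,
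\[
|\nabla F(\theta^*)|_\infty\le2C_0\epsilon_n(\Lambda+2)\le\lambda_\beta/2,\qquad
\mathcal E(x)=x^\top\hat\Sigma(u)x\ge M_\Sigma^{-1}|x|_2^2-C_0\epsilon_n|x|_1^2 .
\]
Apply Proposition \ref{convex} with $s_0=s$, $a=M_\Sigma^{-1}$, $\tau=M_\Sigma C_0\epsilon_n$ and $t_0=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{eta}]
Put $z(u)=(1,u-EW)\in\mathbb R^{d+1}$. Then $|z(u)|_\infty\le1$ and $E[z(W)z(W)^\top]=\mathrm{diag}(1,H)\succeq cI$. Also $\eta(u)=z(u)^\top\theta^*$ with $\theta^*=(A_0+A^\top EW,A)$. Centering changes only the unpenalized coordinate. So, with $z_i=z(W_i)$ and $J=\{1,\dots,d\}$, problem \eqref{etahat} minimizes $F(\theta)+\lambda_\eta|\theta_J|_1$, where
\[
F(\theta)=\frac1n\sum_i[\psi(z_i^\top\theta)-y_iz_i^\top\theta].
\]
The entries of $\nabla F(\theta^*)=n^{-1}\sum_i[\psi'(\eta(W_i))-y_i]z_i$ and of $G=n^{-1}\sum_iz_iz_i^\top$ are averages of independent bounded variables. We have $\psi'(\eta(u))=P(L=1\mid U=u)$ and $n_1/n=\pi_1+O(\delta_n)$. Their means are therefore within $C\delta_n$ of the entries of $0$ and $\mathrm{diag}(1,H)$. By \eqref{bern} and a union bound, w.h.p.
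\[
|\nabla F(\theta^*)|_\infty\le\lambda_\eta/2,\qquad\|G-\mathrm{diag}(1,H)\|_\infty\le C\delta_n .
\]
If $|x|_1\le1$, then $|z_i^\top\theta|\le K+1$ for $\theta$ between $\theta^*$ and $\theta^*+x$. Since $\psi''(t)\ge e^{-|t|}/4$, Taylor's formula gives
\[
\mathcal E(x)\ge\tfrac18e^{-K-1}x^\top Gx\ge ce^{-K}\big(|x|_2^2-C\delta_n|x|_1^2\big).
\]
As $\zeta_n$ is small, Proposition \ref{convex} applies with $S=\{0\}\cup\mathrm{supp}(A)$, $s_0=M+1$ and $t_0=1$. It gives $|\hat\eta(u)-\eta(u)|\le|\hat\theta-\theta^*|_1\le C\zeta_n$ for all $u$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{pf4}

\begin{proof}
Risks lie in $[0,1]$, so we need only consider those $n$ for which $s\epsilon_n$ and $\zeta_n$ are below a small constant. Work on the events of Theorems \ref{moments}, \ref{beta} and \ref{eta}.

\emph{The relative error of the direction.} Let $b=\max_B|\beta(u)|_2$, attained at $u^*$. By (C4) and (C7), $b\ge c$, and so $1+\Lambda\le C\sqrt s\,b$. Theorem \ref{beta} gives, for $u,u'\in B$,
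\[
|\hat\beta(u)-\beta(u')|_2\le Cs\epsilon_nb,\qquad|\hat\beta(u)|_1\le C\sqrt s\,b .
\]
The choices $u'=u$ and $u'=u^*$ together show that $|\beta(u)|_2\ge b/2$. Now fix $u\in B$ and omit it from the notation. Put $\sigma=|\Sigma^{1/2}\beta|_2=\sqrt\Delta$ and $\hat\sigma=|\Sigma^{1/2}\hat\beta|_2$. Then
\[
\sigma\ge cb,\qquad|\hat\sigma-\sigma|\le|\Sigma^{1/2}(\hat\beta-\beta)|_2\le\rho\sigma,\qquad\text{where }\rho=Cs\epsilon_n\le\tfrac12 .
\]

\emph{Two normal probabilities.} Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Because $\mu_1-\mu=\Sigma\beta/2$,
\[
R(2|1)=\Phi(-x),\qquad\hat R(2|1)=\Phi\Big(-\frac\sigma{\hat\sigma}(x+g_1+g_2)\Big),
\]
where
\[
x=\frac\sigma2+\frac\eta\sigma,\qquad g_1=\frac{(\hat\beta-\beta)^\top\Sigma\beta}{2\sigma},\qquad
g_2=\frac{\hat\beta^\top(\mu-\hat\mu)+\hat\eta-\eta}\sigma .
\]
We remove the three perturbations in turn.
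\begin{itemize}
\item Since $|y\phi(y)|\le1$, removing the factor $\sigma/\hat\sigma$ costs at most $|\log(\sigma/\hat\sigma)|\le2\rho$.
\item Removing $g_2$ costs at most $|g_2|\le C(\sqrt s\,\epsilon_n+\zeta_n)$.
\item By Cauchy--Schwarz, $|g_1|\le\rho\sigma/2\le\sigma/4$. If $\eta\ge-\sigma^2/8$, then $x$ and $x+g_1$ are both at least $\sigma/8$, and removing $g_1$ costs at most $\rho\sigma\phi(\sigma/8)\le C\rho$. Otherwise $\sigma^2\le8\min\{\Delta,\eta_-\}$, where $\eta_-=\max\{-\eta,0\}$, and the cost is at most $|g_1|\le C\rho\min\{\Delta,\eta_-\}^{1/2}$.
\end{itemize}
Altogether,
\[
|\hat R(2|1)-R(2|1)|\le C\big(1+\min\{\Delta,\eta_-\}^{1/2}\big)s\epsilon_n+C\zeta_n .
\]
The same bound holds for the other error, with $-\eta$ in place of $\eta$. This proves the first assertion. For the second, note that $P(L=1\mid U=u)\le e^{-\eta_-}$ and $e^{-\eta_-}\sqrt{\eta_-}\le1$, and argue symmetrically for class 2.
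\end{proof}

The proof is now complete. The two remaining subsections only support the comparison in Section \ref{compare}.

\subsection{Motivation for Condition (C1)}\label{C1}

The printed condition, as applied in Lemmas 6.1 and 6.2 of \cite{J}, requires for all $u$ and some $\alpha<1/2$ that
\[
EN_u\ge cd,\qquad E(N_u-EN_u)^k\le Ck!\,d^{1+\alpha(k-2)}\quad(k\ge2).
\]
Passing to the antipode of $u$ changes the sign of $N_u-EN_u$, so the moment bounds hold in absolute value. With $\gamma=1/2-\alpha$, the exponential series then bounds the expectation in our (C1) by $1+Cx^2\sum_{j\ge0}(|x|d^{-\gamma})^j\le e^{2Cx^2}$. Thus the printed condition implies ours.

It is, however, too strong. The average of $\mathrm{Var}(N_u)$ over $u\in Q$ is the sum of the variances of the coordinates of $U$, which is at least $\frac12\min_uEN_u\ge cd/2$. Some $N_u$ therefore has fourth central moment at least $c^2d^2/4$, which contradicts the case $k=4$ for large $d$. The remark after Lemma 6.1 of \cite{J} shows that independent coordinates are meant to be allowed. Our (C1) allows them, and the examples below refer to this reading.

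\subsection{Illustrative examples}\label{examples}

Unless stated otherwise, $d=n$, $r=1$, $v=0$, all bandwidths are $1$, $n_1=n_2$ and $\pi_1=\pi_2$. Within each class the coordinates of $U$ are independent. The first $M$ have success probability $\psi'(a)$ in class 1 and $\psi'(-a)$ in class 2, for a constant $a$, and the others have success probability $1/2$. Thus $\eta(u)=a\sum_{j\le M}(2u_j-1)$. Conditions (C1), (C2), (C4) and (C5) hold in every example. So do (C6) and the other irrepresentable condition of \cite{J}, the relevant off-diagonal blocks being zero or empty. Write $\mathbf e=(1,\dots,1)^\top/\sqrt p$.

\smallskip\noindent
\textbf{Example 1. The factor $\Gamma$.}
Let $a=1$, $M=K=\lceil\log\log n\rceil$, $\sigma^2=2M$, $p=\lceil n^{1/8}\rceil$ and $\rho=pn^{-1/4}$. Put $\mu_1=-\mu_2=\sigma\mathbf e/2$. Let $\Sigma=I$ except at one location, where $\Sigma=I+\rho\mathbf e\mathbf e^\top$. This location is $v$ in Model I and $(0,\dots,0,1)$ in Model II. The two models have the same tuning parameters, with $\kappa\asymp n^{-1/4}$, $\Lambda\le s=p$ and $M_r\le2$. The rate in \eqref{target} is $O(\rho)$.

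Since $\eta(v)=-\sigma^2/2$, in Model I
\[
2R_v=\Phi\Big(\frac{\sigma\rho}{2\sqrt{1+\rho}}\Big)+\Phi\Big(-\frac{\sigma(2+\rho)}{2\sqrt{1+\rho}}\Big).
\]
In Model II the same formula holds with $0$ in place of $\rho$. The two values of $R_v$ thus differ by at least $c\sigma\rho$. W.h.p.\ neither exceptional location is observed, so the samples can be coupled to agree w.h.p. The two values of $\hat R_v$ then differ by at most the total variation distance between $N(0,1)$ and $N(0,1+\rho)$, which is $O(\rho)$. In one of the models, therefore, $|\hat R_v-R_v|\ge c\sigma\rho$ with probability at least $1/2-o(1)$. Here $\sigma\rho\asymp\Gamma s\epsilon_n$ and $\sigma\to\infty$.

\smallskip\noindent
\textbf{Example 2. The size of $\eta$.}
Let $p=1$, $\Sigma=1$, $\mu_1=-\mu_2=1$, $a=20$ and $M=2\lceil(\log n)/8\rceil$, and choose $v$ with $\eta(v)=0$. The rate in \eqref{target} tends to zero. Form a second model with the same marginal law of $U$ and with log-odds $\eta+1$. It satisfies (C1) by Hoeffding's lemma, since only the first $M\le\sqrt d$ coordinates are affected. As $\psi'(t+1)-\psi'(t)\le2\psi''(t)\le\sqrt{\psi''(t)}$, the two laws of $(L,U)$ differ in total variation by at most
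\[
\sum_u\sqrt{p_1(u)p_2(u)}=(\cosh10)^{-M}\le n^{-2}.
\]
So the samples, and with them the estimated rules, can be coupled to agree w.h.p. But $R_v$ equals $\Phi(-1)$ in the first model, and tends to the different value $\{\Phi(-3/2)+\Phi(-1/2)\}/2$ in the second.

\smallskip\noindent
\textbf{Example 3. The radius.}
Let $M=0$, $d=\lceil n^{1/4}\rceil$, $p=d^d$, $r=d\le\ell/\log d$ and $h^2=(\log n)/d$. Take $\Sigma=I$ and $\mu_1=-\mu_2=e_1$, the first basis vector. The rate in \eqref{target} is $O(\sqrt{\ell/n})=o(1/\ell)$. Consider $u=U_1\in B$. All claims below hold w.h.p. By Hoeffding's inequality, $1-w_1(u)\le ne^{-1/(4h)}$, which is smaller than any power of $1/n$, while the weights in class 2 are $O(1/n)$.

Let $b$ be the projection of $X_1$ onto the space of vectors that are supported on coordinates $2,\dots,n+1$ and orthogonal to all the $Y_j$. Then $b^\top X_1=|b|_2^2\sim n/2$, $|b|_1\le n$ and $b^\top\hat\Sigma(u)b=o(n^{-4})$. The objective in \eqref{betahat} is therefore below $-n^3/2$ at $n^2b$.

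Any minimizer $\hat\beta$ has at most $n$ nonzero entries. Indeed, the optimality conditions put the corresponding signed columns of the data matrix on an affine hyperplane of $\mathbb R^n$, and almost surely no $n+1$ of them lie on one. Every set of $n+1$ columns of the class 2 noise matrix has operator norm $O(\sqrt{n\ell})$, by a union bound and the Gaussian tail bound $P(\text{norm}>C(\sqrt n+t))\le2e^{-t^2}$ \cite[Theorem 4.4.5]{V}. Hence $x^\top\hat\Sigma_2x\le C\ell|x|_2^2$ whenever $|x|_0\le n+1$. Also $e_1^\top\hat\Sigma_2e_1\to1$.

Put $\theta=\hat\beta/|\hat\beta|_2$, and suppose that $|\theta-e_1|_2^2\le c/\ell$ for a small $c$. Then $\theta^\top\hat\Sigma\theta\ge1/8$, while $|\theta^\top(\hat\mu_1-\hat\mu_2)|\le C\sqrt{n\ell}$. The minimum would then be at least $-Cn\ell$, a contradiction. So $\theta_1\le1-c/\ell$, and
\[
\hat R_u-R_u\ge\Phi(-\max\{\theta_1,0\})-\Phi(-1)\ge c/\ell .
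\]

\smallskip\noindent
\textbf{Example 4. Conditions (C3) and (C7).}
Let $M=0$, $p=1$, $\Sigma=1$, $\mu_2=0$, and $\mu_1=2$ except that $\mu_1(v)=4$. Without the absolute value in (C3), $\kappa$ is exponentially small. The sample misses $v$ w.h.p., so the estimated threshold at $v$ tends to $1$, while the Bayes threshold is $2$.

For (C7), let $\pi_1=n_1/n=2/3$, $p=n$ and $\Sigma=I$. Let $\mu_1=\mu_2=0$, except that $\mu_1=\mathbf e$ at one location outside $B$. Then $\max_Q\Delta=1$ and $\kappa=O(n^{-1/2})$. Let the first coordinate of $U$ vanish with probability $1/4\pm n^{-2}$ in class 1 and $1/2$ in class 2, the other coordinates being fair. The samples for the two signs can be coupled to agree w.h.p., and the rate in \eqref{target} tends to zero. Yet $R_v$ is $1/3$ for one sign and $2/3$ for the other.

\end{document}
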